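\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,comma]{natbib}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Lip}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\mb}{\overline{m}}
\newcommand{\olog}{\operatorname{\overline{log}}}

\begin{document}
\title{A short proof of the regret bound for\\ sequential treatment allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kock and Thyrsgaard (2017) bound the regret of an elimination policy when a
random number of individuals arrive in batches and welfare depends on both the
mean and the variance of the outcome. We give a short proof of their theorem
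for the same policy. A deterministic inequality bounds the welfare gap of every
surviving treatment, whether or not the best treatment has been eliminated. One
second moment estimate then yields both the distribution dependent and the
uniform bound, with explicit constants and a milder dependence on the batch
size. The regret bound with covariates follows in a few lines.
\end{abstract}

\section{Introduction}
A caseworker who places job seekers in training programs, or a doctor who
chooses among several drugs, learns what works only by treating people. A
natural way to proceed is to rotate through the available treatments and to
drop those that fall clearly behind. \citet{KT} study such a rule, the
\textit{sequential treatment policy}, for a policy maker who cares about risk as
well as expected outcomes and who receives individuals in batches. Their
Theorem~2.1, on which their regret bounds with covariates are built, shows that
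regret grows logarithmically in the expected number $n$ of individuals for fixed
outcome distributions, and at most like $\sqrt n$ uniformly over distributions.

The difficulty in proving this theorem is that the policy becomes less cautious
as observations accumulate. This is what keeps a factor $\sqrt{\log n}$ out of
the uniform bound. It also means that misleading estimates are too likely to be
written off as an event of probability $O(1/n)$. One has to account for the
welfare lost after the best treatment has been dropped, and this loss depends on
when it was dropped and on which treatment displaced it.

Our contribution is a way of doing this with a single random variable $W$, the
size of the largest estimation error capable of misleading the policy. On every
sample path, a treatment that survives a comparison has a welfare gap of at most
twice the larger of $W$ and the current elimination threshold. All mistakes of
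the policy together therefore cost at most $2W$ per individual. The errors that
make up $W$ have second moments of order $1/n$, and both halves of the theorem
can be read off from this. The only result we import is the maximal form of
Hoeffding's inequality.

\subsection{Related literature}
The closest earlier work is on elimination policies, which go back to
\citet{EMM}. The proof in \citet{KT} extends that of Theorem~2.1 and
Corollary~2.1 in \citet{PR}, which is the simplest previous proof of these bounds
that we know of and which covers means without batches. That proof orders the
treatments by their gaps, gives each an implicitly defined elimination time, and
splits the sample space along a nested chain of good events. Two kinds of
failure are estimated separately and recombined by summation by parts and
comparison with an integral, after which a cutoff for the gaps is tuned. None of
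these steps is needed here. What we retain is the use of a maximal inequality on
dyadic blocks, for which those proofs call on Lemma~A.1 of \citet{PR} and which
we carry out in full.

There are short analyses of other elimination rules. The textbook argument
\citep[Section~1.3]{Sl} conditions on all confidence intervals being valid, as do
\citet{QW} for exogenous batches. It requires wider thresholds and leaves a
logarithm of $n$ in the uniform bound, so it does not give the theorem considered
here. We borrow from it the device of looking at the last comparison a treatment
survives and then summing over treatments by concavity. \citet{AO} and
\citet{Wang} study policies that choose their own geometric phases and tolerate
more errors in later ones. The latter obtains a uniform bound for linear bandits
by charging the first failed phase at the scale of the gaps still present. The
underlying observation, that a late mistake is cheap because the remaining sets
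are nested, is also in \citet{PR}, and we use it too.

A second related strand concerns the index policy MOSS of \citet{AB}. Its
streamlined analyses \citep[Chapter~9]{LS}, see also \citet{GHMS}, work with the
amount by which the index of the best arm falls below its mean. The idea of
measuring the size of a confidence violation, instead of conditioning on its
absence, comes from there. \citet{KPV} use index policies for general welfare
functionals without batches. An index policy never discards the best arm,
however. What appears to be new here is Lemma~\ref{lem:path}, which carries the
idea over to irreversible eliminations, and the use of one second moment for both
bounds.

Section~\ref{sec:nocov} describes the problem and states the main theorem.
Section~\ref{sec:cov} adds covariates, Section~\ref{sec:conc} concludes, and the
proofs are in Section~\ref{sec:app}.

\section{The problem without covariates}\label{sec:nocov}
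There are $K+1\geq2$ treatments. Individual $t$ has potential outcomes
$Y_t=(Y_t^{(1)},\dots,Y_t^{(K+1)})\in[0,1]^{K+1}$. The vectors $Y_1,Y_2,\dots$ are
i.i.d., with arbitrary dependence between their entries. The welfare of
treatment $i$ is $f^{(i)}=f(\mu^{(i)},(\sigma^2)^{(i)})$, where $\mu^{(i)}$ and
$(\sigma^2)^{(i)}$ are the mean and variance of $Y_t^{(i)}$ and, for some $\Lip>0$,
\[
|f(u_1,u_2)-f(v_1,v_2)|\leq\Lip\bigl(|u_1-v_1|+|u_2-v_2|\bigr)
\qquad\text{on }[0,1]^2 .
\]
Label the treatments so that $*=K+1$ maximizes welfare, and put
$\Delta_i=f^{(*)}-f^{(i)}\in[0,2\Lip]$.

The number $N$ of individuals is independent of the outcomes and has mean
$n\in(0,\infty)$. They arrive in batches of possibly random sizes, bounded by a
constant $\mb\geq1$, and outcomes are observed when a batch ends. As is implicit
in \citet{KT}, the batching does not anticipate future outcomes. Formally, there
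is a filtration $(\F_t)_{t\geq0}$ such that $N$ is $\F_0$-measurable, the batch of
individual $t$ is $\F_{t-1}$-measurable, and $Y_t$ is $\F_t$-measurable and
independent of $\F_{t-1}$. This holds in particular if the whole arrival pattern
is independent of the outcomes.

If a policy $\pi$ assigns treatment $i$ to $T_i(N)$ individuals, its regret is
\[
R_N(\pi)=\sum_{t=1}^N\bigl(f^{(*)}-f^{(\pi_t)}\bigr)=\sum_{i=1}^K\Delta_iT_i(N).
\]

\subsection{The policy}
Let $\hat f^{(i)}_s$ be $f$ evaluated at the sample mean and sample variance (with
divisor $s$) of the first $s$ outcomes observed under treatment $i$. Write
$\olog x=(\log x)\vee1$. Given parameters $\gamma,T>0$, define the thresholds
\[
\epsilon_s=32\gamma\sqrt{\frac2s\olog\Bigl(\frac Ts\Bigr)},\qquad s\geq1 .
\]

\medskip\noindent\textbf{Sequential treatment policy $\hat\pi$} \citep{KT}.
Initially all treatments remain.
\begin{enumerate}
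\item Within a batch, assign the remaining treatments in rotation, beginning with
those assigned least often. Their counts thus differ by at most one.
\item When the batch ends, let $s$ be the smallest count among the remaining
treatments. If $s\geq1$, eliminate every remaining $i$ for which some remaining
$k$ has $\hat f_s^{(k)}-\hat f_s^{(i)}\geq\epsilon_s$.
\end{enumerate}
We call step 2 a \textit{test of size $s$}. A test of size $0$ eliminates nothing,
and we count the start of the program as such a test.

\subsection{Upper bounds on regret}
\begin{theorem}\label{thm:main}
For all $\gamma\geq\Lip$ and $T>0$ the sequential treatment policy satisfies, with
the convention $1/0=\infty$,
\begin{align}
\E[R_N(\hat\pi)]&\leq\Bigl(8192\gamma^2+\frac{4\Lip^2n}{T}\Bigr)
\sum_{i=1}^K\frac1{\Delta_i}\olog\Bigl(\frac{T\Delta_i^2}{\gamma^2}\Bigr)
+2\mb\sum_{i=1}^K\Delta_i,\label{eq:dep}\\
\E[R_N(\hat\pi)]&\leq91\gamma\sqrt{K(n\olog K+T)}+2\Lip n\sqrt{K/T}
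+3\Lip\sqrt{\mb Kn}.\label{eq:unif}
\end{align}
In particular, for $\gamma=\Lip$ and $T=n$,
\begin{equation}\label{eq:KT}
\E[R_N(\hat\pi)]\leq C\min\left(\mb\Lip^2\sum_{i=1}^K\frac1{\Delta_i}
\olog\Bigl(\frac{n\Delta_i^2}{\Lip^2}\Bigr),\
\sqrt{n\Lip^3\mb K\olog(\mb K/\Lip)}\right)
\end{equation}
with $C=8204\,(1\vee\Lip^{-1/2})$.
\end{theorem}

Inequality \eqref{eq:KT} is Theorem~2.1 of \citet{KT}. The first two bounds are
somewhat sharper. In \eqref{eq:dep} the batch size does not multiply the
logarithmic term. For $\gamma=\Lip$ and $T=n$ the bound \eqref{eq:unif} is at most
$134\Lip\sqrt{nK(\mb\vee\olog K)}$, so that the product of the batch size and the
logarithm is replaced by a maximum.

\begin{remark}
The original statement has a plain logarithm under the square root and leaves $C$
unspecified. The logarithm has to be truncated, since otherwise the bound is zero
when $\mb=K=\Lip=1$. Nothing is lost by this: $\mb K$ may be taken to be an integer,
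so whenever $\log(\mb K/\Lip)$ is positive it agrees with $\olog(\mb K/\Lip)$ up to
a factor depending only on $\Lip$. Some dependence of $C$ on small values of $\Lip$
is also unavoidable. Multiplying $f$, $\Lip$ and $\gamma$ by $\lambda$ leaves the
assignments unchanged and multiplies regret by $\lambda$, whereas the square root
in \eqref{eq:KT} is $o(\lambda)$ as $\lambda\to0$. For $\Lip\geq1$ our constant is
universal.
\end{remark}

\subsection{The number of suboptimal assignments}
The same argument limits how many individuals receive a given inferior treatment.

\begin{theorem}\label{thm:count}
If $\gamma=\Lip$, $T=n$ and $\Delta_i>0$, then
\[
\E[T_i(N)]\leq\frac{\Lip^2}{\Delta_i^2}
\Bigl(8192\olog\Bigl(\frac{n\Delta_i^2}{\Lip^2}\Bigr)+4K\Bigr)+2\mb .
\]
\end{theorem}
In the corresponding Theorem~2.2 of \citet{KT}, which has a separate proof, $K$
multiplies both the logarithm and the batch size.

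\section{The problem with covariates}\label{sec:cov}
Suppose now that a covariate $X_t\in[0,1]^d$, with Lebesgue density at most
$\bar c$, is seen before each assignment. The assumptions of
Section~\ref{sec:nocov} are kept with $(X_t,Y_t)$ in place of $Y_t$. Each conditional
mean $\mu^{(i)}(x)$ and each conditional variance $(\sigma^2)^{(i)}(x)$ is assumed
to satisfy the H\"older condition $|g(x)-g(y)|\leq L\|x-y\|^\beta$, where
$\beta\in(0,1]$. With $f^{(i)}(x)=f(\mu^{(i)}(x),(\sigma^2)^{(i)}(x))$, regret is now
\[
R_N(\pi)=\sum_{t=1}^N\Bigl(\max_if^{(i)}(X_t)-f^{(\pi_t)}(X_t)\Bigr).
\]
Partition $[0,1]^d$ into Borel groups $B_1,\dots,B_F$ of positive probability, with
Lebesgue measures $\bar B_j$ and diameters $V_j$. The policy $\bar\pi$ runs
$\hat\pi$ separately on each group, with $T=n\bar B_j$ and a common
$\gamma\geq\Lip$.\footnote{\citet{KT} take $\gamma=\Lip L$. Their argument also
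requires $\gamma\geq\Lip$, that is $L\geq1$, which can be arranged by enlarging $L$.}

\begin{theorem}\label{thm:cov}
Let $A\geq K(\mb\vee\olog K)$. For a constant $C$ depending only on
$\gamma,\Lip,L$ and $\bar c$,
\begin{equation}\label{eq:cov}
\E[R_N(\bar\pi)]\leq C\sum_{j=1}^F\Bigl(\sqrt{An\bar B_j}+n\bar B_jV_j^\beta\Bigr).
\end{equation}
If $n\geq A$ and the groups are the $P^d$ cubes of side $1/P$, where
$P=\lfloor(n/A)^{1/(2\beta+d)}\rfloor$, then
$\E[R_N(\bar\pi)]\leq C(1+2\sqrt d)\,n(A/n)^{\beta/(2\beta+d)}$.
\end{theorem}
The choice $A=\mb K\olog(\mb K)$ gives Theorem~3.1 and Corollary~3.1.1 of
\citet{KT}. They deduce from the lower bound of \citet{RZ} that the last rate is
minimax optimal in $n$.

\section{Conclusions}\label{sec:conc}
The regret of the sequential treatment policy can be bounded without tracking
when, or with what probability, the best treatment is eliminated. It suffices to
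know the second moment of the largest estimation error that reaches the
threshold. Batches enter through one counting inequality, and the welfare function
through its Lipschitz constant alone. We have not revisited the further results of
\citet{KT}, such as those on delayed outcomes and out-of-sample assignment.

\section{Appendix}\label{sec:app}
We use the maximal form of the inequality of \citet[Theorem~1 and (2.17)]{H}: if
$\xi_1,\xi_2,\dots$ are independent with values in $[0,1]$, then for $u\in\mathbb N$
and $x\geq0$,
\begin{equation}\label{eq:hoef}
\Prob\Bigl(\max_{s\leq u}\Bigl|\sum_{t=1}^s(\xi_t-\E\xi_t)\Bigr|\geq x\Bigr)
\leq2e^{-2x^2/u}.
\end{equation}

\subsection{Proof of Theorems \ref{thm:main} and \ref{thm:count}}
To define $\hat f_s^{(i)}$ for every $s\geq1$, continue the list of outcomes observed
under treatment $i$ with $Y^{(i)}_{N+1},Y^{(i)}_{N+2},\dots$. The event that individual
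$t$ supplies the $s$th entry lies in $\F_{t-1}$, and $Y_t$ is independent of
$\F_{t-1}$. Summing over $t$ shows that the $s$th entry has the law of $Y_1^{(i)}$ and
is independent of $N$ and the earlier entries. Thus each list is i.i.d.\ given $N$.

For $i=1,\dots,K$ let $e_i(s)=|\hat f_s^{(*)}-\hat f_s^{(i)}-\Delta_i|$ be the error
in the estimated gap. With $\sup\emptyset=0$, put
\[
Z_i=\sup\{e_i(s):s\geq1,\ e_i(s)\geq\epsilon_s\},\qquad
W=\max_{1\leq i\leq K}Z_i\,1_{\{2Z_i\geq\Delta_i\}} .
\]
So $W$ counts an error only if it reaches both the threshold and half the gap being
estimated. The first lemma is deterministic.

\begin{lemma}\label{lem:path}
If treatment $i$ survives a test of size $s\geq1$, then
$\Delta_i\leq2(\epsilon_s\vee W)$.
\end{lemma}
\begin{proof}
Suppose first that $*$ takes part in the test, whether or not it survives. We may
assume $\Delta_i>2\epsilon_s$. As $i$ survives,
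$\hat f_s^{(*)}-\hat f_s^{(i)}<\epsilon_s$, so
$e_i(s)>\Delta_i-\epsilon_s>\Delta_i/2>\epsilon_s$. Hence $Z_i>\Delta_i/2$, and
therefore $W\geq Z_i>\Delta_i/2$.

Otherwise some treatment $k$ eliminated $*$ in an earlier test, of size $r$ say. Then
$e_k(r)\geq\Delta_k+\epsilon_r$, so $Z_k\geq\Delta_k+\epsilon_r$ and
$W\geq Z_k\geq\epsilon_r$. Treatment $i$ survived that test too, and $*$ took part in
it. The first case gives $\Delta_i\leq2(\epsilon_r\vee W)=2W$.
\end{proof}

\begin{lemma}\label{lem:moment}
If $\gamma\geq\Lip$, then $\E[Z_i^2\mid N]\leq\Lip^2/T$ for $i=1,\dots,K$.
\end{lemma}
\begin{proof}
Condition on $N$ throughout. Consider the outcomes and the squared outcomes of
treatments $i$ and $*$, and let $D_s$ be the largest absolute value of the four
centered sums of their first $s$ terms. The two sample means err by at most $D_s/s$.
The two sample variances err by at most $3D_s/s$, as $y\mapsto y^2$ is $2$-Lipschitz
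on $[0,1]$. Hence $e_i(s)\leq8\Lip D_s/s$.

For $r\in\{1,2,4,\dots\}$ let $Q_r=\max_{s\leq2r}D_s^2/r$ and $a_r=32\olog(T/r)$. If
$r\leq s<2r$ and $e_i(s)\geq\epsilon_s$, then
\[
e_i(s)^2\leq64\Lip^2Q_r/r\qquad\text{and}\qquad
rQ_r\geq D_s^2\geq32s\olog(T/s)\geq ra_r,
\]
because $\gamma\geq\Lip$ and $s\mapsto s\olog(T/s)$ is increasing. Consequently
$Z_i^2\leq64\Lip^2\sum_rr^{-1}Q_r1_{\{Q_r\geq a_r\}}$. By \eqref{eq:hoef} we have
$\Prob(Q_r\geq x)\leq8e^{-x}$, so for $a\geq32$,
\[
\E\bigl[Q_r1_{\{Q_r\geq a\}}\bigr]\leq8(a+1)e^{-a}\leq e^{-a/16}/256 .
\]
Since $e^{-a_r/16}\leq(r/T)^2\wedge1$, summing two geometric series gives
\[
\E[Z_i^2]\leq\frac{\Lip^2}4\Bigl(\sum_{r\leq T}\frac r{T^2}+\sum_{r>T}\frac1r\Bigr)
\leq\frac{\Lip^2}T.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $s_i$ be the size of the last test that treatment $i$ survives. At that test its
count is $s_i$ or $s_i+1$, and it is used in at most one more batch. Hence
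$0\leq T_i(N)-s_i\leq\mb+1\leq2\mb$ and $\sum_is_i\leq N$. With
$J=\{i\leq K:s_i\geq1,\ \Delta_i>2W\}$ we obtain
\begin{equation}\label{eq:split}
R_N(\hat\pi)\leq\sum_{i\in J}\Delta_is_i+2NW+\sum_{i=1}^K\Delta_i\bigl(T_i(N)-s_i\bigr).
\end{equation}
For $i\in J$, Lemma~\ref{lem:path} gives $\Delta_i\leq2\epsilon_{s_i}$, that is,
\begin{equation}\label{eq:J}
\Delta_i^2s_i\leq8192\gamma^2\olog(T/s_i).
\end{equation}

\textit{The distribution dependent bound.} We may assume that
$\Delta_1,\dots,\Delta_K>0$. Either $\Delta_i^2s_i\leq\gamma^2$, or
$T/s_i\leq T\Delta_i^2/\gamma^2$ and we use \eqref{eq:J}. In both cases
\begin{equation}\label{eq:si}
\Delta_i^2s_i\leq8192\gamma^2\olog(T\Delta_i^2/\gamma^2),\qquad i\in J.
\end{equation}
The definition of $W$ gives $W\leq\sum_i2Z_i^2/\Delta_i$, so
$\E[2NW]\leq(4\Lip^2n/T)\sum_i1/\Delta_i$ by Lemma~\ref{lem:moment}. The last sum in
\eqref{eq:split} is at most $2\mb\sum_i\Delta_i$. This proves \eqref{eq:dep}.

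\textit{The uniform bound.} From $\log x\leq x$ we get
$\olog(T/s)\leq\olog K+T/(Ks)$. Thus \eqref{eq:J} yields
$(\Delta_is_i)^2\leq8192\gamma^2(s_i\olog K+T/K)$ for $i\in J$, and by the
Cauchy--Schwarz inequality
\[
\sum_{i\in J}\Delta_is_i\leq91\gamma\sqrt{K(N\olog K+T)} .
\]
As $W^2\leq\sum_iZ_i^2$, Lemma~\ref{lem:moment} gives
$\E[W\mid N]\leq\Lip\sqrt{K/T}$. The last sum in \eqref{eq:split} is at most
$2\Lip\min(2\mb K,N)\leq3\Lip\sqrt{\mb KN}$. Taking expectations and applying
Jensen's inequality to the square roots proves \eqref{eq:unif}.

\textit{The case $\gamma=\Lip$, $T=n$.} Since $\Delta_i\leq4\Lip^2/\Delta_i$, the bound
\eqref{eq:dep} is at most $8204$ times the first entry of the minimum in
\eqref{eq:KT}. The bound \eqref{eq:unif} is at most
$134\Lip\sqrt{nK(\mb\vee\olog K)}$. This gives the second entry, because
\[
\mb\vee\olog K\leq\mb\bigl(\olog(\mb K/\Lip)+\log(\Lip\vee1)\bigr)
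\leq\mb\,(\Lip\vee1)\olog(\mb K/\Lip).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:count}]
We have $T_i(N)\leq s_i+2\mb$. If $i\in J$, then $s_i$ obeys \eqref{eq:si}, whose
derivation uses no other gap. If $i\notin J$, then $s_i=0$ or $\Delta_i\leq2W$, so
$s_i\leq4NW^2/\Delta_i^2$. Finally, $\E[NW^2]\leq K\Lip^2$ by
Lemma~\ref{lem:moment}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:cov}}
\begin{proof}
The reduction to groups is that of \citet{PR} and \citet{KT}. Let $f_j^{(i)}$ be $f$
evaluated at the mean and variance of $Y_t^{(i)}$ given $X_t\in B_j$. Fix $x\in B_j$
and put $\delta=LV_j^\beta$. The group mean is within $\delta$ of $\mu^{(i)}(x)$. The
group variance equals
\[
\E\bigl[(\sigma^2)^{(i)}(X_t)\mid X_t\in B_j\bigr]
+\operatorname{Var}\bigl(\mu^{(i)}(X_t)\mid X_t\in B_j\bigr),
\]
where the first term is within $\delta$ of $(\sigma^2)^{(i)}(x)$ and the second is at
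most $\delta^2\wedge1\leq\delta$. Hence $|f^{(i)}(x)-f_j^{(i)}|\leq3\Lip\delta$, and
assigning $i$ at $x$ costs at most $\max_kf_j^{(k)}-f_j^{(i)}+6\Lip LV_j^\beta$.

Add the group labels of all individuals to $\F_0$. The members of group $j$ then form
a problem as in Section~\ref{sec:nocov}, with welfare levels $f_j^{(i)}$, batches of
size at most $\mb$, and a horizon that is independent of their outcomes and has mean
$n\Prob(X_1\in B_j)\leq\bar cn\bar B_j$. By \eqref{eq:unif} with $T=n\bar B_j$, the
group contributes at most
$C\sqrt{An\bar B_j}+6\Lip L\bar c\,n\bar B_jV_j^\beta$ to expected regret. Summing
over $j$ proves \eqref{eq:cov}.

For cubes, $\bar B_j=P^{-d}$ and $V_j=\sqrt d/P$, so the sum in \eqref{eq:cov} is at
most $\sqrt{AnP^d}+\sqrt d\,nP^{-\beta}$. The last claim follows from
$P\leq(n/A)^{1/(2\beta+d)}\leq2P$.
\end{proof}

\end{document}
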